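\documentclass[10pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}_1}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Law}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

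\title{A short proof of the robustness of kernel-based pairwise learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract~}
Gensler and Christmann (2020) proved that regularized pairwise learning with
kernels has a bounded influence function and is qualitatively robust, with no
moment conditions on the data. We derive both results from one elementary
inequality for strongly convex functions. Evaluated along a straight line, it
gives the influence function. Averaged over coupled samples, it gives
qualitative robustness for all sample sizes at once. The same average covers
the bootstrap, for which compactness of the sample space turns out to be
unnecessary. The proofs use no implicit function theorem, no Hampel-type
theorem and no law of large numbers.

\section{Introduction}

\citet{CLV} treated ranking as the minimization of a risk that depends on pairs
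of observations. Minimizing such a risk over a reproducing kernel Hilbert space
(RKHS), with a quadratic penalty, leads to regularized pairwise learning (RPL).
The statistical robustness of this method was established by \citet{CZ}, and by
\citet{GC} for general prediction functions $f(x,x')$ of two arguments. The
main result of the latter paper has two parts: the RPL operator has a bounded
G\^ateaux derivative, and the RPL estimators are qualitatively robust, as are
their bootstrap approximations if the sample space is compact.

Both papers follow the route developed for support vector machines. As in
\citet{CS}, the derivative comes from the implicit function theorem in Banach
spaces, and most of the work goes into checking continuous Fr\'echet
differentiability. As in \citet{HC}, qualitative robustness is reduced to
continuity of the operator by the theorem of \citet{Hampel} and
\citet{Cuevas}. Continuity in turn comes from a representer theorem and a
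result on weak convergence of Bochner integrals. The bootstrap needs a further
theorem, due to \citet{CSV}, which rests on a uniform Glivenko--Cantelli
property. That property holds only for totally bounded spaces, a limitation
discussed by \citet{Stro}.

In this article we replace these steps by two applications of the fact that a
point at which a strongly convex function has a small gradient is close to the
minimizer. First, we write down the candidate for the derivative and check that
the gradient along the candidate line is $o(\eps)$. Second, we bound the
distance between the estimates from two samples by a weighted average over
pairs of observations. The expected value of a term in this average depends
only on whether its two indices coincide, so the sample size drops out.

The ingredients have precedents. The inequality is standard in optimization
\citep[Sect.~9.1.2]{BV}, and its use for comparing two minimizers is the usual
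stability argument for kernel methods; see \citet{BE}, \citet[Chap.~5]{SC} and
\citet{CVS}. Our first step is in the spirit of the error bound for one Newton
step in \citet[Prop.~1]{Koh}, which assumes a Lipschitz Hessian. Coupling two
samples coordinate by coordinate goes back to \citet{Hampel}. Closest to our
second step are \citet{GX} and, for kernel methods, \citet[Sect.~4]{ZXS}, who
obtain Kantorovich bounds independent of the sample size from Lipschitz
dependence on the data. Here a bounded pseudometric built from the loss and the
kernel lets us work with continuity alone, in the weak topology, and with
random weights.

Section~\ref{sec:pre} fixes the setting and states the inequality.
Section~\ref{sec:main} contains the results, and Section~\ref{sec:disc}
compares the argument with the earlier one. The textbook facts we use are
stated in Appendix~\ref{app:tools}, and all proofs are in
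Appendix~\ref{app:proofs}.

\section{Mathematical prerequisites}\label{sec:pre}

Let $\X$ be a measurable space, $\Y\subset\R$ closed, and $\Z:=\X\times\Y$. We
write $\M(\Z)$ for the probability measures on $\Z$; metric spaces carry their
Borel $\sigma$-algebras. For a finite signed measure $\mu$, put
$\mu^2:=\mu\otimes\mu$ and let $\norm{\mu}_{TV}$ be the total mass of $|\mu|$.
A pair of observations is written $w=(z,z')=(x,y,x',y')\in\Z^2$, and
$f(w):=f(x,x')$ for functions $f$ on $\X^2$. The following is assumed
throughout.

\begin{ass}\label{ass:basic}
The pairwise loss $L:\Z^2\times\R\to[0,\infty)$ is measurable, and each
$L(w,\cdot)$ is convex and Lipschitz continuous with a common constant $|L|_1$.
The kernel $k:\X^2\times\X^2\to\R$ is bounded and measurable, and its RKHS $\H$
is separable.
\end{ass}

Norms and inner products without subscript are those of $\H$. The canonical
feature map $\Phi(w):=k(\cdot,(x,x'))$ is measurable and satisfies
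\[
f(w)=\langle f,\Phi(w)\rangle\quad(f\in\H),\qquad
\sup_w\norm{\Phi(w)}=\norm{k}_\infty<\infty .
\]
Integrals with values in $\H$ are Bochner integrals. We abbreviate
$b:=|L|_1\norm{k}_\infty$.

Following \citet{CVS}, we avoid moment conditions by using the \textbf{shifted
loss} $L^*(w,t):=L(w,t)-L(w,0)$. For $\P\in\M(\Z)$, $\lambda>0$ and $f\in\H$,
the \textbf{risk} and the \textbf{regularized risk} are
\[
\Risk_\P(f):=\int L^*(w,f(w))\dd\P^2(w),\qquad
J_\P(f):=\Risk_\P(f)+\lambda\norm{f}^2 .
\]
We call a measurable $h:\Z^2\to\R$ a \textbf{subgradient at} $f$ if
\begin{equation}\label{eq:sub}
L(w,f(w)+t)\ge L(w,f(w))+h(w)\,t\qquad\text{for all }w\in\Z^2,\ t\in\R .
\end{equation}
Then $|h|\le|L|_1$. Primes on $L$ denote derivatives in the last argument. If
$L'$ exists, then $w\mapsto L'(w,f(w))$ is a subgradient at $f$.

\begin{lemma}\label{lem:key}
For every $\Q\in\M(\Z)$, the function $J_\Q$ has a unique minimizer
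$f_\Q=f_{\Q,\lambda}$ in $\H$, and $\norm{f_\Q}\le b/\lambda$. For every
$f\in\H$ and every subgradient $h$ at $f$,
\begin{equation}\label{eq:key}
\lambda\norm{f_\Q-f}\le\norm{2\lambda f+\int h\Phi\dd\Q^2}.
\end{equation}
\end{lemma}

The \textbf{RPL operator} is $S(\P):=f_\P$. For independent observations
$Z_1,Z_2,\dots$ with a common distribution, let
$\D_n:=\frac1n\sum_{i=1}^n\delta_{Z_i}$. The \textbf{RPL estimator} is
$S_n(Z_1,\dots,Z_n):=S(\D_n)$. We denote its distribution under $\P^{\otimes
n}$ by $\Law_n(S;\P)$. The \textbf{bootstrap approximation} of this
distribution is the $\M(\H)$-valued statistic $B_n:=\Law_n(S;\D_n)$.

\section{Main Results}\label{sec:main}

Fix $\lambda>0$. The robustness results are stated under the following
additional conditions, which are contained in Assumption~3.3 of \citet{GC}.

\begin{ass}\label{ass:smooth}
The space $\X$ is a complete separable metric space and $k$ is continuous. The
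derivative $L'$ exists and is continuous on $\Z^2\times\R$. The derivative
$L''$ exists and is bounded.
\end{ass}

For $f\in\H$ put $\psi_f(w):=L'(w,f(w))\,\Phi(w)$, so that
$\norm{\psi_f(w)}\le b$. The first theorem and its corollary are Theorem~3.4
and Corollary~3.5 of \citet{GC}, with explicit bounds.

\begin{theorem}[G\^ateaux derivative]\label{thm:gateaux}
Let Assumption~\ref{ass:smooth} hold, let $\P,\Q\in\M(\Z)$, and put
$\P_\eps:=(1-\eps)\P+\eps\Q$. Define
\begin{align*}
M(\P)g&:=2\lambda g+\int L''(w,f_\P(w))\,g(w)\,\Phi(w)\dd\P^2(w),
   \qquad g\in\H,\\
T(\Q;\P)&:=\int\psi_{f_\P}\dd(\P\otimes\Q+\Q\otimes\P-2\P^2).
\end{align*}
Then $M(\P)$ has a bounded inverse and, in the norm of $\H$,
\[
S_G'(\P)(\Q):=\lim_{\eps\downarrow0}\frac{S(\P_\eps)-S(\P)}{\eps}
=-M(\P)^{-1}T(\Q;\P).
\]
The derivative is linear in $\Q-\P$, and
$\norm{S_G'(\P)(\Q)}\le(b/\lambda)\norm{\Q-\P}_{TV}\le2b/\lambda$.
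\end{theorem}

The choice $\Q=\delta_{z_0}$ gives the influence function.

\begin{corollary}[Bounded influence function]\label{cor:if}
Under Assumption~\ref{ass:smooth}, for all $\P\in\M(\Z)$ and $z_0\in\Z$, the
influence function $\mathrm{IF}(z_0;S,\P)=-M(\P)^{-1}T(\delta_{z_0};\P)$ exists
and has norm at most $2b/\lambda$.
\end{corollary}

The next notion is due to \citet{Hampel} and \citet{Cuevas}. Let $d_*$ denote
either the bounded Lipschitz metric or the Prohorov metric, and equip $\M(\H)$
with $d_*$.

\begin{definition}\label{def:qr}
A sequence of statistics $A_n$ on $\Z^n$, with values in a separable metric
space and distributions $\Law_\Q(A_n)$ under $\Q^{\otimes n}$, is
\textbf{qualitatively robust} at $\P$ if for every $\eps>0$ there is a
$\delta>0$ such that, for all $\Q\in\M(\Z)$,
\[
d_*(\Q,\P)<\delta\quad\Longrightarrow\quad
\sup_{n\in\N}d_*\bigl(\Law_\Q(A_n),\Law_\P(A_n)\bigr)<\eps .
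\]
\end{definition}

For $A_n=B_n$ this implies the bootstrap robustness of \citet{CR} and
\citet{CSV}, which concerns only large $n$. The second theorem comprises
Theorem~3.7, Corollary~3.8 and Theorem~3.9 of \citet{GC}, who assume for
part~(iii) that $\Z$ is compact.

\begin{theorem}[Qualitative robustness]\label{thm:qr}
Let Assumption~\ref{ass:smooth} hold.
\begin{enumerate}[(i)]
\item The operator $S$ is continuous from the weak topology of $\M(\Z)$ to the
norm topologies of $\H$ and of $\mathcal{C}_b(\X^2)$. Each $S_n:\Z^n\to\H$ is
continuous.
\item The estimators $(S_n)_{n\in\N}$ are qualitatively robust at every
$\P\in\M(\Z)$.
\item The bootstrap approximations $(B_n)_{n\in\N}$ are qualitatively robust at
every $\P\in\M(\Z)$.
\end{enumerate}
\end{theorem}

We take continuity of $L'$ to mean continuity in all arguments, which is how
\citet{GC} use it in the proof of their Theorem~3.7. With continuity in the
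last argument only, the result would be false.

\begin{example}
Let $\X$ be a single point, $k\equiv1$ and $\Y=[0,1]$, so that $\H=\R$ and we
may identify $\Z$ with $[0,1]$. Let $L(w,t)=\mathbf 1_{\{y\ne0\}}\ln(1+e^t)$.
Then $S(\delta_0)=0$, while for every $m\in\N$ the value $S(\delta_{1/m})$ is
the unique root of $2\lambda t+e^t/(1+e^t)$, which is not zero. Samples from a
Dirac measure are constant, so all three parts of Theorem~\ref{thm:qr} fail at
$\P=\delta_0$.
\end{example}

\citet{GC} also give a representer theorem, a bias bound and risk consistency
for losses that need not be differentiable (their Theorems~2.22, 3.2 and~3.1).
The theorems above do not depend on these results. We include them because they
too follow quickly from Lemma~\ref{lem:key}. The \textbf{Bayes risk}
$\Risk_\P^*\in[-\infty,0]$ is the infimum of $\Risk_\P(f)$ over all measurable
$f:\X^2\to\R$ for which the defining integral exists in $[-\infty,\infty]$.

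\begin{theorem}[Non-smooth losses]\label{thm:nonsmooth}
Under Assumption~\ref{ass:basic} alone, the following hold for every
$\P\in\M(\Z)$.
\begin{enumerate}[(i)]
\item There is a subgradient $h_\P$ at $f_\P$ with
$f_\P=-(2\lambda)^{-1}\int h_\P\Phi\dd\P^2$. It satisfies
$\norm{h_\P}_\infty\le|L|_1$ and
$\lambda\norm{f_\Q-f_\P}\le\norm{\int h_\P\Phi\dd(\Q^2-\P^2)}$ for all
$\Q\in\M(\Z)$.
\item For all $\Q\in\M(\Z)$ and $\eps\in(0,1)$, we have
$\norm{f_{(1-\eps)\P+\eps\Q}-f_\P}\le4b\eps/\lambda$.
\item Let $\H$ be dense in $L_1(\P_X^2)$, where $\P_X$ is the marginal of $\P$
on $\X$, and let $Z_i\sim\P$. If $0<\lambda_n\to0$ and
$n\lambda_n^2\to\infty$, then $\Risk_\P(f_{\D_n,\lambda_n})\to\Risk_\P^*$ in
probability. If moreover $n\lambda_n^{2+\delta}\to\infty$ for some $\delta>0$,
the convergence is almost sure.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

The implicit function theorem constructs a curve of solutions and then
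differentiates it. Here the curve $\eps\mapsto S(\P_\eps)$ is already given,
and \eqref{eq:key} measures its distance from any line we propose. It is
therefore enough to differentiate one explicit function of $\eps$ at zero. No
continuity of $L''$ and no continuity in operator norm has to be checked.

The usual proof of qualitative robustness treats large samples by a law of
large numbers and the remaining sample sizes by continuity, and the bootstrap
takes a second round of such arguments. In our proof, continuity of $S$,
robustness of $S_n$ and robustness of $B_n$ are three cases of one coupling
inequality. For the bounded Lipschitz metric they even share the same bound.
Since an empirical measure is never compared with its limit, total boundedness
plays no role. Apart from basic facts on Hilbert spaces, integration and weak
convergence, the only result quoted in the proofs of
Theorems~\ref{thm:gateaux} and~\ref{thm:qr} is Skorokhod's representation
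theorem.

The argument relies on strong convexity and, for Theorem~\ref{thm:qr}, on
continuity of $L'$. It does not replace the Hampel--Cuevas theorem for general
operators, nor the result of \citet{HC} for support vector machines with
non-differentiable losses.

\appendix
\section{Appendix}

\subsection{Standard definitions and theorems}\label{app:tools}

Let $(E,d)$ be a separable metric space and $\mu,\mu'\in\M(E)$. The bounded
Lipschitz distance $d_{BL}(\mu,\mu')$ is the supremum of
$|\int g\dd(\mu-\mu')|$ over all $g$ with
$\norm{g}_\infty+\operatorname{Lip}(g)\le1$. The Prohorov distance
$d_{Pro}(\mu,\mu')$ is the infimum of all $\delta>0$ such that
$\mu(A)\le\mu'(A^\delta)+\delta$ for all Borel sets $A$, where $A^\delta$ is
the open $\delta$-neighbourhood of $A$. Both metrize the weak topology
\citep[Thm.~11.3.3]{Dudley}, in which $\M(E)$ is separable.

For $E$-valued random elements $U,V$ on one probability space,
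\begin{equation}\label{eq:laws}
d_*\bigl(\Law(U),\Law(V)\bigr)\le\phi\bigl(\E\,d(U,V)\bigr),
\end{equation}
with $\phi(s)=s$ for $d_{BL}$ and $\phi(s)=\sqrt s$ for $d_{Pro}$. The first
case is immediate. The second follows from
$\Pr(U\in A)\le\Pr(V\in A^\delta)+\delta^{-1}\E\,d(U,V)$.

\begin{theorem}[Skorokhod]\label{thm:skorokhod}
If $\mu_m\to\mu$ weakly on a separable metric space, then some probability
space carries random elements $U\sim\mu$ and $U_m\sim\mu_m$, $m\in\N$, with
$U_m\to U$ almost surely.
\end{theorem}

See \citet[Thm.~11.7.2]{Dudley}. The following inequality of \citet{McD} is
needed only for Theorem~\ref{thm:nonsmooth}(iii).

\begin{theorem}\label{thm:mcd}
Let $V$ be a real measurable function of $n$ independent random elements that
changes by at most $c>0$ when one argument is changed. Then
$\Pr(V\ge\E V+t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.
\end{theorem}

\subsection{Proofs}\label{app:proofs}

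\begin{proof}[Proof of Lemma~\ref{lem:key}]
The risk $\Risk_\Q$ is convex and $b$-Lipschitz on $\H$, and it vanishes at
$0$. Hence $J_\Q$ is continuous, and $J_\Q(f)\ge\lambda\norm f^2-b\norm f$ is
bounded below. By the parallelogram identity,
\[
\tfrac\lambda4\norm{f-g}^2\le
\tfrac12J_\Q(f)+\tfrac12J_\Q(g)-J_\Q\bigl(\tfrac{f+g}2\bigr).
\]
So every minimizing sequence is Cauchy, and there is exactly one minimizer
$f_\Q$. From $J_\Q(f_\Q)\le J_\Q(0)=0$ we get $\norm{f_\Q}\le b/\lambda$. Now
put $g:=f_\Q-f$ and integrate \eqref{eq:sub} with $t=g(w)$:
\[
0\ge J_\Q(f+g)-J_\Q(f)\ge
\Bigl\langle2\lambda f+\int h\Phi\dd\Q^2,\;g\Bigr\rangle+\lambda\norm g^2 .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:key}.
\end{proof}

If $L'$ exists, then $s\mapsto J_\P(f_\P+sg)$ can be differentiated under the
integral for every $g\in\H$, because $L'$ and $g$ are bounded. The derivative
vanishes at $s=0$, and therefore
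\begin{equation}\label{eq:foc}
2\lambda f_\P+\int\psi_{f_\P}\dd\P^2=0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gateaux}]
Since $L''$ is bounded and non-negative, $M(\P)$ is bounded and self-adjoint
with $\langle M(\P)g,g\rangle\ge2\lambda\norm g^2$. It thus has an inverse of
norm at most $1/(2\lambda)$. Put
\[
\nu:=\P\otimes(\Q-\P)+(\Q-\P)\otimes\P,\qquad
u:=-M(\P)^{-1}T(\Q;\P),\qquad g_\eps:=f_\P+\eps u .
\]
As $T(\Q;\P)=\int\psi_{f_\P}\dd\nu$, the vector $u$ is linear in $\Q-\P$ and
$\norm u\le(b/\lambda)\norm{\Q-\P}_{TV}$.

Apply \eqref{eq:key} to the measure $\P_\eps$ and the point $g_\eps$. Insert
$\P_\eps^2=\P^2+\eps\nu+\eps^2(\Q-\P)^2$, subtract \eqref{eq:foc} inside the
norm, and divide by $\eps$:
\begin{multline*}
\lambda\norm{\frac{S(\P_\eps)-S(\P)}\eps-u}\\
\le\norm{2\lambda u+\int\frac{\psi_{g_\eps}-\psi_{f_\P}}\eps\dd\P^2
+\int\psi_{g_\eps}\dd\nu+\eps\int\psi_{g_\eps}\dd(\Q-\P)^2}.
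\end{multline*}
As $\eps\downarrow0$, the first integrand tends to
$L''(w,f_\P(w))u(w)\Phi(w)$ for every $w$. By the mean value theorem its norm
is at most $\norm{L''}_\infty\norm k_\infty^2\norm u$. Also
$\psi_{g_\eps}(w)\to\psi_{f_\P}(w)$ and $\norm{\psi_{g_\eps}(w)}\le b$. By
dominated convergence the right-hand side tends to
$\norm{M(\P)u+T(\Q;\P)}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
\emph{A pseudometric.} Put $r:=b/\lambda$ and
\[
\rho(w,\tilde w):=\sup_{\norm f\le r}\norm{\psi_f(w)-\psi_f(\tilde w)}\le2b,
\qquad w,\tilde w\in\Z^2 .
\]
We claim that $\rho$ is continuous. By the triangle inequality it suffices to
show that $w_m\to w$ implies $\rho(w_m,w)\to0$. Continuity of $k$ gives
$\Phi(w_m)\to\Phi(w)$, hence $f(w_m)\to f(w)$ uniformly in $\norm f\le r$.
Moreover $L'$ is uniformly continuous on the compact set
$\{w,w_1,w_2,\dots\}\times[-r\norm k_\infty,r\norm k_\infty]$. So both bounded
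factors of $\psi_f(w_m)=L'(w_m,f(w_m))\Phi(w_m)$ converge uniformly in
$\norm f\le r$, which proves the claim.

\emph{The coupling inequality.} Let $\pi\in\M(\Z\times\Z)$ have marginals $\P$
and $\Q$. By \eqref{eq:key} with $f=f_\P$, by \eqref{eq:foc}, and since
$\norm{f_\P}\le r$,
\begin{equation}\label{eq:coupling}
\begin{split}
\lambda\norm{S(\P)-S(\Q)}&\le\norm{\int\psi_{f_\P}\dd(\Q^2-\P^2)}\\
&\le\iint\rho\bigl((z,z'),(\tilde z,\tilde z')\bigr)
   \dd\pi(z,\tilde z)\dd\pi(z',\tilde z').
\end{split}
\end{equation}
For a probability vector $p=(p_1,\dots,p_n)$ and
$\pi=\sum_ip_i\delta_{(z_i,\tilde z_i)}$ this reads
\begin{equation}\label{eq:weights}
\lambda\Bigl\lVert S\Bigl(\sum_ip_i\delta_{z_i}\Bigr)
-S\Bigl(\sum_ip_i\delta_{\tilde z_i}\Bigr)\Bigr\rVert
\le\sum_{i,j}p_ip_j\,\rho\bigl((z_i,z_j),(\tilde z_i,\tilde z_j)\bigr).
\end{equation}
In particular $S_n$ is continuous on $\Z^n$. So is $B_n$, which is the average
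of the Dirac measures at the $n^n$ points $S_n(z_{i_1},\dots,z_{i_n})$. Both
statistics are therefore measurable.

\emph{Averaging.} Let $\Q_m\to\P$ weakly; it suffices to verify the remaining
assertions along every such sequence. By Theorem~\ref{thm:skorokhod} there are
$Z\sim\P$ and $Z^{(m)}\sim\Q_m$ with $Z^{(m)}\to Z$ almost surely. Take
independent copies $(Z_i,Z_i^{(1)},Z_i^{(2)},\dots)$, $i\in\N$, of the whole
sequence, and put
\[
\rho^{(m)}_{ij}:=\rho\bigl((Z_i,Z_j),(Z_i^{(m)},Z_j^{(m)})\bigr),\qquad
\eta_m:=\lambda^{-1}\max\bigl\{\E\rho_{11}^{(m)},\,\E\rho_{12}^{(m)}\bigr\}.
\]
Since $\rho$ is bounded, continuous and zero on the diagonal, $\eta_m\to0$.
Each $\rho_{ij}^{(m)}$ is distributed as $\rho_{11}^{(m)}$ or as
$\rho_{12}^{(m)}$. Hence, for every $n$ and every random probability vector $p$
independent of all the $Z_i$ and $Z_i^{(m)}$, inequality \eqref{eq:weights}
gives
\begin{equation}\label{eq:mean}
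\E\Delta\le\eta_m,\qquad\text{where}\quad
\Delta:=\Bigl\lVert S\Bigl(\sum_{i=1}^np_i\delta_{Z_i}\Bigr)
-S\Bigl(\sum_{i=1}^np_i\delta_{Z_i^{(m)}}\Bigr)\Bigr\rVert .
\end{equation}

(i) With $\pi=\Law(Z,Z^{(m)})$, inequality \eqref{eq:coupling} gives
$\norm{S(\P)-S(\Q_m)}\le\eta_m\to0$. The assertion for $\mathcal C_b(\X^2)$
follows because every $f\in\H$ is continuous and
$\norm f_\infty\le\norm k_\infty\norm f$.

(ii) Take $p_i=1/n$. By \eqref{eq:laws} and \eqref{eq:mean},
\[
\sup_nd_*\bigl(\Law_\P(S_n),\Law_{\Q_m}(S_n)\bigr)\le\phi(\eta_m)\to0 .
\]

(iii) Let $np$ be multinomial with $n$ trials and $n$ equally likely cells, and
let $\E_p$ denote expectation over $p$ with the data held fixed. For fixed
data, the two terms in $\Delta$ have the distributions $B_n(Z_1,\dots,Z_n)$ and
$B_n(Z_1^{(m)},\dots,Z_n^{(m)})$. By \eqref{eq:laws} these are at distance at
most $\phi(\E_p\Delta)$. We apply \eqref{eq:laws} again, now in $\M(\H)$, and
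use Jensen's inequality and \eqref{eq:mean}:
\[
d_*\bigl(\Law_\P(B_n),\Law_{\Q_m}(B_n)\bigr)
\le\phi\bigl(\E\,\phi(\E_p\Delta)\bigr)\le\phi(\phi(\eta_m)).
\]
The right-hand side does not depend on $n$ and tends to $0$.
\end{proof}

This completes the proof of the robustness results. We turn to the supplement
on non-smooth losses.

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
(i) We use the steepest descent argument of convex analysis. Let
$a_-(w)\le a_+(w)$ be the one-sided derivatives of $L(w,\cdot)$ at $f_\P(w)$.
They are bounded by $|L|_1$, and measurable as limits of difference quotients.
The subgradients at $f_\P$ are the measurable $h$ with $a_-\le h\le a_+$. Their
classes form a closed, bounded, convex, hence weakly compact subset of
$L_2(\P^2)$. Its image $K\subset\H$ under the continuous affine map
$h\mapsto2\lambda f_\P+\int h\Phi\dd\P^2$ is therefore closed and convex.

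Let $v$ be the element of $K$ of least norm, so that
$\langle g,v\rangle\ge\norm v^2$ for all $g\in K$. Take $h:=a_-$ on $\{v>0\}$
and $h:=a_+$ elsewhere. By dominated convergence,
\[
0\le\lim_{s\downarrow0}\frac{J_\P(f_\P-sv)-J_\P(f_\P)}s
=-\Bigl\langle2\lambda f_\P+\int h\Phi\dd\P^2,\;v\Bigr\rangle\le-\norm v^2 .
\]
Thus $0\in K$, which provides $h_\P$. The stated inequality is \eqref{eq:key}
with $f=f_\P$ and $h=h_\P$.

(ii) Combine (i) with
$\norm{\P_\eps^2-\P^2}_{TV}\le2\norm{\P_\eps-\P}_{TV}\le4\eps$.

(iii) We separate approximation and estimation errors as in \citet{CVS}. Let
$f$ be measurable and such that $\Risk_\P(f)$ exists. Since $L^*(w,0)=0$,
monotone convergence for the positive and negative parts gives
$\Risk_\P(f\mathbf1_{\{|f|\le m\}})\to\Risk_\P(f)$. The truncations lie in
$L_1(\P_X^2)$, where $\Risk_\P$ is Lipschitz continuous and $\H$ is dense.
Hence $\inf_\H\Risk_\P=\Risk_\P^*$. For every $g\in\H$ we have
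$\Risk_\P^*\le\Risk_\P(f_{\P,\lambda_n})\le\Risk_\P(g)+\lambda_n\norm g^2$, so
$\Risk_\P(f_{\P,\lambda_n})\to\Risk_\P^*$.

As $\Risk_\P$ is $b$-Lipschitz on $\H$, it remains to show that
$\norm{f_{\D_n,\lambda_n}-f_{\P,\lambda_n}}\to0$ in the respective sense. We
may assume $b>0$, since otherwise all minimizers vanish. Let $h_n$ be the
subgradient from (i) for $\lambda=\lambda_n$. Then
\[
\lambda_n\norm{f_{\D_n,\lambda_n}-f_{\P,\lambda_n}}
\le V_n:=\Bigl\lVert\frac1{n^2}\sum_{i,j=1}^n\xi_{ij}\Bigr\rVert,\qquad
\xi_{ij}:=(h_n\Phi)(Z_i,Z_j)-\int h_n\Phi\dd\P^2 .
\]
We have $\norm{\xi_{ij}}\le2b$, and $\E\langle\xi_{ij},\xi_{i'j'}\rangle=0$
whenever the four indices are distinct. At most $6n^3$ quadruples remain, so
$\E V_n^2\le24b^2/n$ and $\E V_n\le5b/\sqrt n$. Changing one observation
changes at most $2n$ of the $\xi_{ij}$, each by at most $2b$, and hence changes
$V_n$ by at most $4b/n$. For every $\eps>0$, Theorem~\ref{thm:mcd} gives
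\[
\Pr\Bigl(\norm{f_{\D_n,\lambda_n}-f_{\P,\lambda_n}}
\ge\frac{5b}{\lambda_n\sqrt n}+\eps\Bigr)
\le\exp\Bigl(-\frac{n\lambda_n^2\eps^2}{8b^2}\Bigr).
\]
This proves convergence in probability when $n\lambda_n^2\to\infty$. If
$n\lambda_n^{2+\delta}\to\infty$, then
$n\lambda_n^2\ge n^{\delta/(2+\delta)}$ for large $n$. The bounds are then
summable, and the Borel--Cantelli lemma gives almost sure convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bousquet and Elisseeff(2002)]{BE}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization.
\emph{J. Mach. Learn. Res.}, 2, 499--526.

\bibitem[Boyd and Vandenberghe(2004)]{BV}
Boyd, S. and Vandenberghe, L. (2004). \emph{Convex Optimization}. Cambridge
University Press.

\bibitem[Christmann et~al.(2013)]{CSV}
Christmann, A., Salibi\'an-Barrera, M. and Van Aelst, S. (2013). Qualitative
robustness of bootstrap approximations for kernel based methods. In
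\emph{Robustness and Complex Data Structures}, Chap.~16. Springer. Preprint
version: arXiv:1111.1876.

\bibitem[Christmann and Steinwart(2007)]{CS}
Christmann, A. and Steinwart, I. (2007). Consistency and robustness of
kernel-based regression in convex risk minimization. \emph{Bernoulli}, 13,
799--819.

\bibitem[Christmann et~al.(2009)]{CVS}
Christmann, A., Van Messem, A. and Steinwart, I. (2009). On consistency and
robustness properties of support vector machines for heavy-tailed
distributions. \emph{Stat. Interface}, 2, 311--327.

\bibitem[Christmann and Zhou(2016)]{CZ}
Christmann, A. and Zhou, D.-X. (2016). On the robustness of regularized
pairwise learning methods based on kernels. \emph{J. Complexity}, 37, 1--33.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV}
Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical
minimization of U-statistics. \emph{Ann. Statist.}, 36, 844--874.

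\bibitem[Cuevas(1988)]{Cuevas}
Cuevas, A. (1988). Qualitative robustness in abstract inference.
\emph{J. Statist. Plann. Inference}, 18, 277--289.

\bibitem[Cuevas and Romo(1993)]{CR}
Cuevas, A. and Romo, J. (1993). On robustness properties of bootstrap
approximations. \emph{J. Statist. Plann. Inference}, 37, 181--191.

\bibitem[Dudley(2002)]{Dudley}
Dudley, R.~M. (2002). \emph{Real Analysis and Probability}. Cambridge
University Press.

\bibitem[Gensler and Christmann(2020)]{GC}
Gensler, P. and Christmann, A. (2020). On the robustness of kernel-based
pairwise learning. arXiv:2010.15527.

\bibitem[Guo and Xu(2021)]{GX}
Guo, S. and Xu, H. (2021). Statistical robustness in utility preference robust
optimization models. \emph{Math. Program.}, 190, 679--720.

\bibitem[Hable and Christmann(2011)]{HC}
Hable, R. and Christmann, A. (2011). On qualitative robustness of support
vector machines. \emph{J. Multivariate Anal.}, 102, 993--1007.

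\bibitem[Hampel(1971)]{Hampel}
Hampel, F.~R. (1971). A general qualitative definition of robustness.
\emph{Ann. Math. Statist.}, 42, 1887--1896.

\bibitem[Koh et~al.(2019)]{Koh}
Koh, P.~W., Ang, K.-S., Teo, H.~H.~K. and Liang, P. (2019). On the accuracy of
influence functions for measuring group effects. arXiv:1905.13289.

\bibitem[McDiarmid(1989)]{McD}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in
Combinatorics, 1989}, 148--188. Cambridge University Press.

\bibitem[Steinwart and Christmann(2008)]{SC}
Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}.
Springer.

\bibitem[Strohriegl(2017)]{Stro}
Strohriegl, K. (2017). Qualitative robustness for bootstrap approximations.
arXiv:1702.05933.

\bibitem[Zhang et~al.(2024)]{ZXS}
Zhang, S., Xu, H. and Sun, H. (2024). Statistical robustness of kernel learning
estimator with respect to data perturbation. arXiv:2406.10555.

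\end{thebibliography}
\end{document}
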